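# From Comparative Advantage to Instability in Quasi-CES Mining Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheung, Leonardos, Piliouras and Sridhar model multi-chain mining as a market of price-taking miners with quasi-CES utilities, and show that proportional response (PR) converges to its equilibria. Their model gives each miner a separate cost on each chain, but their proof identifies the hashrate of a chain with the money spent on it. We ask what happens when the two differ.

Fix a common substitution parameter $\rho\in(0,1)$ and let capacities be large enough not to bind. We show that every symmetric two-player game is encoded by a mining economy whose costs are all arbitrarily close to 1: the equilibria of the economy correspond one-to-one to the symmetric Nash equilibria of the game. For every fixed rational $\rho\in(0,1)$, computing an equilibrium to inverse-polynomial accuracy is PPAD-complete. For an open set of cost matrices with six miners and six chains, the equilibrium is unique, yet hashrates under PR fail to converge from almost every initial allocation, for any constant damping. By contrast, PR converges for arbitrary costs if all miners are risk neutral, or if they share one $\rho$ and capacities are so small that mining is always profitable.

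## 1 Introduction

The security of a permissionless blockchain depends on the resources that miners choose to commit to it. Miners can enter, leave and move between networks, so it matters whether these choices settle down. Miners also differ. Equipment that is efficient for one hash function may be poor for another, and the cheapest producer on one chain need not be the cheapest on the next.

Cheung, Leonardos, Piliouras and Sridhar [13] describe this setting by a *blockchain mining economy*. Miner $i$ pays $c_{ik}$ per unit of hashrate on chain $k$, takes network hashrates as given, and has a quasi-CES utility. The parameter of this utility captures risk diversification or restricted mobility of resources. They treat the economy as a Fisher market and prove that a *Proportional Response (PR)* protocol converges to equilibrium.

In a Fisher market, goods are shared in proportion to spending $b_{ik}$. Mining rewards are shared in proportion to hashrate $b_{ik}/c_{ik}$. A change of units reconciles the two when the cost matrix has rank one, that is, when no miner has a *comparative advantage*. The proof in [13], like the last line of its Algorithm 1, uses spending. This leaves a natural question: *do the convexity and stability of the mining economy survive a small amount of comparative advantage?*

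**Model and contribution.** We keep the utilities and the PR rule of [13], and measure hashrate as their model defines it. For every common parameter $\rho\in(0,1)$, the answer is negative when capacities do not bind.

Our main construction turns a symmetric game with $d$ strategies into an economy with $2d$ miners and $2d$ chains. All revenues are equal, and all costs are as close to 1 as we wish. Equilibrium spending shares are exactly the symmetric Nash equilibria of the game (Theorem 4). Hence there can be exponentially many isolated equilibria (Corollary 5). For rational $\rho$, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete (Theorem 6).

The construction exploits the fact that a miner's incentive to enter and her contribution to hashrate depend on different powers of her costs. By giving two miners mirror-image costs, we can change their joint hashrate while holding their average incentive fixed.

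The same construction governs the dynamics. From suitable initial allocations, PR follows the replicator dynamics of the game over any finite horizon (Proposition 7). A rock–paper–scissors game gives an open set of six-chain economies with a unique equilibrium in which hashrates fail to converge from almost every start, even under damping (Theorem 8).

These results use three ingredients: comparative advantage, $\rho<1$ and spare capacity. None can be dropped. For a common $\rho$, PR converges if costs have rank one, if $\rho=1$, or if mining remains profitable at full capacity (Theorem 9).

**Other Related Works.** PR converges in Fisher markets with linear and substitute CES utilities [4, 10, 25], with quasi-linear and quasi-CES utilities [12, 13], and, in a generalized form, with gross substitutes utilities [11]. All of these results allocate goods in proportion to spending. In exchange economies PR prices can cycle, but a lazy version converges [6].

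Markets with distorted prices are studied in [7, 14]. In particular, [14] shows that taxes can create disconnected equilibria, and gives efficient algorithms in several such cases. For mining, see [3] on cost asymmetries in a single chain and [5] on allocation across chains.

The closest precedent for Theorem 4 is the encoding of two-player games by Leontief exchange economies [15]. CES exchange economies are PPAD-complete for $\rho<-1$ and have convex formulations for $\rho\ge-1$; see [9]. Fisher markets are PPAD-hard with separable piecewise-linear concave utilities; see [17]. Our hardness holds for smooth utilities throughout the substitutes range $0<\rho<1$, at costs arbitrarily close to those of a convex instance. A different encoding near uniform prices gives CLS-hardness for CES chores [21], where a potential function exists. Simulation results for other dynamics appear in [1, 2, 23]. We know of no earlier hardness result or failure of PR for the economy of [13].

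**Outline.** Section 2 presents the model. Section 3 contains the construction and its consequences for equilibria, Section 4 studies the dynamics, and Section 5 concludes. The proofs for Sections 2, 3 and 4 are in Appendices A, B and C.

## 2 Allocation of Mining Resources: Market Model with Individual Costs

### 2.1 Model and Equilibrium Allocations

There are $n$ miners and $m$ chains. Chain $k$ pays total revenue $v_k>0$. Miner $i$ has capacity $K_i>0$ and unit costs $c_{ik}>0$. Throughout, all miners share one parameter $\rho\in(0,1]$.

An *allocation* is a matrix $b\ge0$ of spendings with $S_i:=\sum_k b_{ik}\le K_i$. Hashrates, returns per dollar and revenues are
$$X_k=\sum_i\frac{b_{ik}}{c_{ik}},\qquad q_{ik}=\frac{v_k}{c_{ik}X_k},\qquad r_{ik}=q_{ik}b_{ik},$$
so that $\sum_i r_{ik}=v_k$. The *quasi-CES* utility of miner $i$ is
$$u_i(b_i;X)=\Big(\sum_k (q_{ik}b_{ik})^\rho\Big)^{1/\rho}-\sum_k b_{ik}.$$
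We call the first term her *gross utility*.

**Definition 1 (Equilibrium Allocations).** An allocation $b$ with hashrates $X>0$ is an *$\varepsilon$-equilibrium* if no miner can raise $u_i(\,\cdot\,;X)$ by more than $\varepsilon$ within her capacity, with $X$ held fixed. An *equilibrium* is a $0$-equilibrium.

Starting from a positive allocation, the PR dynamics of [13] are
$$b_{ik}(t+1)=r_{ik}(t)^\rho\cdot\min\Big\{\frac{K_i}{\sum_l r_{il}(t)^\rho},\;S_i(t)^{1-\rho}\Big\}.\tag{PR}$$
For $\theta\in(0,1]$, *$\theta$-damped PR* moves to $(1-\theta)b(t)+\theta b'$, where $b'$ is the update (PR). Thus $\theta=1$ is the original rule.

### 2.2 Additional Notation: Free Entry

For $\rho<1$, put
$$p=1/\rho,\qquad \sigma=\rho/(1-\rho),\qquad a_{ik}=c_{ik}^{-\sigma}.$$
Note that $a_{ik}/c_{ik}=a_{ik}^p$. Unless stated otherwise, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\rho$.

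**Definition 2 (Free-Entry Economy).** An economy has *free entry* if $\rho<1$, $n=m$, every $v_k=1$, and every $K_i\ge m^p+2$.

Gross utilities in such an economy are at most $m^p$, so capacities do not bind in equilibrium. For a nonzero vector $S\ge0$, define
$$H_k(S)=\sum_i a_{ik}^{\,p}S_i,\qquad R_i(S)=\sum_k a_{ik}H_k(S)^{-\rho}.\tag{1}$$

**Lemma 3.** *In a free-entry economy, taking row sums is a homeomorphism from the equilibria to the nonzero solutions $S\ge0$ of*
$$R_i(S)\le1,\qquad S_i\,(1-R_i(S))=0\qquad\text{for all } i.\tag{2}$$
*Its inverse is $b_{ik}=S_ia_{ik}H_k(S)^{-\rho}$, and the hashrates are $X_k=H_k(S)^{1-\rho}$.*

Condition (2) says that active miners break even and that no outsider gains by entering. By (1), miner $i$ is exposed to chain $k$ through $a_{ik}$, but congests it through $a_{ik}^p$.

## 3 From Matrix Games to Market Equilibria

### 3.1 The Mining Economy of a Game

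Let $d\ge2$ and let $D\in[0,1]^{d\times d}$ be the payoff matrix of a symmetric game. A probability vector $z$ is a *symmetric Nash equilibrium* if
$$\operatorname{gap}(z):=\max_j\,(Dz)_j-z^\top Dz$$
is zero. Choose a small $\tau>0$ and $0<\kappa\le\tau^2/d^2$, and set
$$A_{ij}=1-\tau\,\mathbf 1[i=j],\qquad B_{ij}=1+\kappa D_{ji}.$$
Let $e_{ij}\in[0,1/4]$ solve
$$\tfrac12\big[(A_{ij}+e_{ij})^p+(A_{ij}-e_{ij})^p\big]=B_{ij}.\tag{3}$$

The free-entry economy $\Gamma(D,\tau,\kappa)$ has miners $(i,\alpha)$ and chains $(j,\gamma)$, where $1\le i,j\le d$ and $\alpha,\gamma\in\{+1,-1\}$. Its costs are $c=a^{-1/\sigma}$, where
$$a_{i\alpha,j\gamma}=A_{ij}+\alpha\gamma\,e_{ij}.\tag{4}$$
For an allocation $b$, let $z_i(b)$ be the share of total spending made by the two miners $(i,\pm1)$.

**Theorem 4 (Mining Economies Encode Games).** *For every $\rho\in(0,1)$ there is $\tau_0>0$ with the following property. For all $d\ge2$, $D\in[0,1]^{d\times d}$, $0<\tau\le\tau_0$ and $0<\kappa\le\tau^2/d^2$:*

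*(i) the economy $\Gamma(D,\tau,\kappa)$ is well defined, and all its costs are $1\pm O(\sqrt\tau)$;*

*(ii) the map $b\mapsto z(b)$ is a homeomorphism from its equilibria to the symmetric Nash equilibria of $D$.*

To see the mechanism, suppose that the two miners of each pair spend equally. By (3), the hashrate on chains $(j,\pm1)$ increases with the payoff $(Dz)_j$. Pair $j$ is slightly less exposed to these chains than the other pairs are. So the pairs that can stay in the market are those whose own chains are the most crowded, and these are the best responses to $z$. The proof also shows that unequal spending within a pair is impossible in equilibrium.

### 3.2 Multiplicity and Hardness

**Corollary 5.** *For all $\rho\in(0,1)$, $\eta>0$ and $d\ge2$, some free-entry economy with $2d$ miners and costs in $(1-\eta,1+\eta)$ has exactly $2^d-1$ equilibria. Their hashrate vectors are pairwise different.*

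In particular, the equilibria are not the solution set of any convex program. A quantitative version of Theorem 4 gives more.

**Theorem 6 (Complexity of Equilibrium Allocations).** *Fix a rational $\rho\in(0,1)$.*

*(i) Every mining economy has an equilibrium. Given rational data and a rational $\varepsilon>0$, finding an $\varepsilon$-equilibrium is in PPAD.*

*(ii) For every $\eta>0$ there is $C=C(\rho,\eta)$ such that finding an $m^{-C}$-equilibrium is PPAD-hard, even for free-entry economies with all costs in $(1-\eta,1+\eta)$.*

Thus, unless PPAD can be solved in polynomial time, no replacement for PR finds such approximate equilibria in polynomial time.

### 3.3 Case Study: Four Miners and Four Cryptocurrencies

The effect can be checked by hand. Take a free-entry economy with $\rho=1/2$, so that $a_{ik}=1/c_{ik}$ and $p=2$, and let
$$c=\begin{pmatrix}2&9&3&3\\9&2&3&3\\3&3&2&9\\3&3&9&2\end{pmatrix}.$$
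At $S=(s,s,0,0)$ we have $H_1=H_2=85s/324$ and $H_3=H_4=72s/324$. Hence $R_1=R_2$, $R_3=R_4$ and
$$R_1-R_3=\tfrac1{18}\big(H_3^{-1/2}-H_1^{-1/2}\big)>0.$$
Choose $s$ so that $R_1=1$. By Lemma 3 this is an equilibrium, and miners 3 and 4 would lose by entering. By symmetry, a second equilibrium excludes miners 1 and 2. Either pair can therefore keep the other out, although every miner is a price taker.

## 4 Proportional Response Dynamics

### 4.1 Replicator Dynamics and Non-Convergence

The replicator dynamics of $D$ are $\dot z_i=z_i\big((Dz)_i-z^\top Dz\big)$. As $\kappa\to0$, PR reproduces them.

**Proposition 7.** *Fix $\rho$, $D$ and $\tau$ as in Theorem 4, a horizon $L>0$, and an interior solution $\bar z(\cdot)$ of the replicator dynamics. For $0<\kappa\le\tau^2/d^2$, let $\nu=\rho(1-\rho)\tau\kappa/(d-\tau)$. Then $\Gamma(D,\tau,\kappa)$ has a positive initial allocation from which (PR) satisfies*
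$$\max_{0\le t\le L/\nu}\|z(b(t))-\bar z(\nu t)\|\le C\nu,$$
*where $C$ does not depend on $\kappa$.*

Replicator dynamics can approximate essentially arbitrary smooth flows over finite horizons [2], so spending shares can move in very complicated ways. The next theorem concerns the infinite horizon and almost all initial allocations.

**Theorem 8 (Non-Convergence).** *For every $\rho\in(0,1)$ and $\eta>0$, there is a nonempty open set of cost matrices in $(1-\eta,1+\eta)^{6\times6}$ whose free-entry economies have the following properties.*

*(i) There is exactly one equilibrium.*

*(ii) For every $\theta\in(0,1]$ and Lebesgue-almost every positive initial allocation, the hashrate vector $X(t)$ of $\theta$-damped PR does not converge.*

*Remark.* The convergence theorem [13, Theorem 9] is proved for Fisher markets, and Theorem 8 does not contradict that proof. It shows that the statement does not extend to the mining economy with $X_k=\sum_i b_{ik}/c_{ik}$.

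*Remark.* The small number of miners is inessential. Replace each miner by $\ell$ identical miners of capacity $K_i/\ell$. By homogeneity, the equilibrium hashrates are unchanged, and splitting a PR trajectory equally among the copies gives a PR trajectory. So multiple equilibria and non-convergent trajectories persist when each miner is negligible.

### 4.2 Comparing the Regimes: Conditions for Stability

**Theorem 9.** *In each of the following cases, (PR) converges to the set of equilibria from every positive initial allocation.*

*(i) No comparative advantage: $c_{ik}=\phi_i\psi_k$ for positive vectors $\phi,\psi$.*

*(ii) Risk neutrality: $\rho=1$. Here the equilibria are the maximizers of the concave function $W(b)=\sum_kv_k\ln X_k-\sum_iS_i$, and $b(t)$ converges to one of them.*

*(iii) Scarce capacity: $\rho<1$ and $v_k>c_{ik}\sum_jK_j/c_{jk}$ for all $i,k$. Here the equilibrium $b^*$ is unique, and $\|b(t)-b^*\|\le C(t+1)\rho^t$, where $C$ depends on the economy and on $b(0)$.*

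Part (i) is the theorem of [13] after a change of units. In part (ii), PR is an expectation-maximization iteration, and our proof follows the classical divergence argument [16]. Part (iii) needs no potential function. It uses a contraction estimate in the spirit of matrix scaling [19].

In [13], diversification and restricted mobility are stabilizing forces, because they smooth a miner's response to market data. Theorems 8 and 9(ii) show that they can also destabilize. With the very same costs and capacities, PR converges for risk-neutral miners and fails to converge for diversifying ones.

## 5 Conclusions

With a common $\rho\in(0,1)$ and spare capacity, arbitrarily small cost differences let a mining economy encode any symmetric two-player game. Equilibria can then be numerous, hard to compute and unstable under PR. Risk neutrality or scarce capacity restores convergence for all costs.

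The negative results are worst-case. They give no lower bound on the size of hashrate fluctuations, and they do not show that observed mining costs lie in an unstable region. Two questions remain open: the complexity of computing equilibria to constant accuracy, and convergence under scarce capacity when miners have different parameters $\rho_i$.

## A Omitted Proofs from Section 2

Let $\rho<1$. Given hashrates $X>0$, put
$$Q_i=\Big(\sum_kq_{ik}^\sigma\Big)^{1/\sigma},\qquad \pi_{ik}=(q_{ik}/Q_i)^\sigma .$$
Write $b_{ik}=S_i\beta_{ik}$, with $\beta_i=\pi_i$ if $S_i=0$. Since $q_{ik}^\rho=Q_i^\rho\pi_{ik}^{1-\rho}$, the gross utility of miner $i$ is $S_iQ_iG_i^p$, where $G_i=\sum_k\beta_{ik}^\rho\pi_{ik}^{1-\rho}$.

For $x,y\ge0$, the refined Young inequality [20] states that
$$\rho x+(1-\rho)y-x^\rho y^{1-\rho}\ge\min\{\rho,1-\rho\}(\sqrt x-\sqrt y)^2.$$
Summing it over $k$ gives
$$1-G_i\ge\tfrac14\min\{\rho,1-\rho\}\,\max_k(\beta_{ik}-\pi_{ik})^2.\tag{5}$$
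Hence the optimal choices are exactly $b_i=S_i\pi_i$, with $S_i=K_i$ if $Q_i>1$, $S_i=0$ if $Q_i<1$, and any $S_i\in[0,K_i]$ if $Q_i=1$.

**Proof of Lemma 3.** Let $b$ be an equilibrium. If $Q_i>1$, then the gross utility of miner $i$ is $K_iQ_i>m^p$, which is impossible because every $r_{ik}\le1$. So $Q_i\le1$, with equality when $S_i>0$, and
$$b_{ik}=S_iq_{ik}^\sigma=S_ia_{ik}X_k^{-\sigma}.$$
Dividing by $c_{ik}$ and summing over $i$ gives $X_k^{1+\sigma}=H_k(S)$. Thus $X_k=H_k^{1-\rho}$, $X_k^{-\sigma}=H_k^{-\rho}$ and $Q_i^\sigma=R_i(S)$. This proves (2).

Conversely, let $S$ solve (2) and put $b_{ik}=S_ia_{ik}H_k^{-\rho}$. The row sums are $S_iR_i=S_i$ and the hashrates are $H_k^{1-\rho}$. So $Q_i^\sigma=R_i$ and $b_i=S_i\pi_i$. The gross utility of miner $i$ equals $S_i$, whence $S_i\le m^p<K_i$. Therefore $b$ is an equilibrium. Both maps are continuous. ∎

## B Omitted Proofs from Section 3

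### B.1 Estimates for the Construction

For $A\in[3/4,1]$ and $e\in[0,1/4]$, the left side of (3) is strictly increasing in $e$ and equals $A^p+\Theta(e^2)$. Moreover,
$$\tau\le B_{ii}-A_{ii}^p\le(p+1)\tau,\qquad 0\le B_{ij}-A_{ij}^p\le\kappa\quad(i\ne j).$$
So, for small $\tau_0$, equation (3) has a unique solution, with $e_{ii}=\Theta(\sqrt\tau)$ and $e_{ij}=O(\tau/d)$ for $i\ne j$. All entries of $a$ lie in $[1/2,5/4]$ and equal $1\pm O(\sqrt\tau)$. This proves Theorem 4(i).

Put $f_{ij}=\tfrac12[(A_{ij}+e_{ij})^p-(A_{ij}-e_{ij})^p]=\Theta(e_{ij})$. Then
$$a_{i\alpha,j\gamma}^{\,p}=B_{ij}+\alpha\gamma f_{ij}.\tag{6}$$
Each of $E=(e_{ij})$ and $F=(f_{ij})$ is a diagonal matrix with entries $\Theta(\sqrt\tau)$, plus a matrix of operator norm $O(\tau)$. Consequently, if $M$ is diagonal with positive entries $\Theta(1)$ and $\tau_0$ is small enough, then
$$w^\top EMF^\top w\ge\big(\Omega(\tau)-O(\tau^{3/2})\big)\|w\|_2^2=\Omega(\tau)\|w\|_2^2.\tag{7}$$
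In particular, $E$ and $F$ are invertible.

For a probability vector $S$ on the miners, define
$$\Delta(S)=\max_\iota R_\iota(S)-\sum_\iota S_\iota R_\iota(S).$$

**Lemma 10.** *Let $\tau_0$ be small enough. In $\Gamma(D,\tau,\kappa)$, let $S$ be a probability vector, and put $z_i=S_{i+}+S_{i-}$ and $w_i=S_{i+}-S_{i-}$. Then*
$$\Delta(S)\ge\Omega(\tau\kappa)\operatorname{gap}(z)+\Omega(\tau)\|w\|_2^2.$$

*Proof.* By (6), $H_{j\gamma}=h_j+\gamma g_j$, where $h_j=1+\kappa(Dz)_j$ and $g=F^\top w$. Every $H_{j\gamma}$ lies in $[2^{-p},(5/4)^p]$. Let
$$y_j^\pm=(h_j+g_j)^{-\rho}\pm(h_j-g_j)^{-\rho}.$$
By (4),
$$R_{i\alpha}=\sum_jy_j^+-\tau y_i^++\alpha\,(Ey^-)_i.\tag{8}$$
The mean value theorem gives $y^-=-Mg$, with $M$ as in (7). Taylor's theorem gives $y_j^+=2h_j^{-\rho}+O(g_j^2)$, and $g_j^2=O(\tau\|w\|_2^2)$.

Let $l$ maximize $(Dz)_l$. Since $\max R\ge(R_{l+}+R_{l-})/2$, equations (7) and (8) give
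$$\begin{aligned}\Delta(S)&\ge\tau\sum_iz_i(y_i^+-y_l^+)+w^\top EMF^\top w\\&\ge2\tau\sum_iz_i\big(h_i^{-\rho}-h_l^{-\rho}\big)+\big(\Omega(\tau)-O(\tau^2)\big)\|w\|_2^2.\end{aligned}$$
Finally, $h_i^{-\rho}-h_l^{-\rho}=\Theta(\kappa)\big((Dz)_l-(Dz)_i\big)$. ∎

**Proof of Theorem 4(ii).** The map $R$ is homogeneous of degree $-\rho$. If $S$ solves (2) and has total $T$, then $\Delta(S/T)=0$. By Lemma 10, $S_{i\pm}=Tz_i/2$ for a symmetric Nash equilibrium $z$.

Conversely, for any probability vector $z$, put $\hat S_{i\pm}=z_i/2$. By (8),
$$R_{i\alpha}(\hat S)=2\sum_jh_j^{-\rho}-2\tau h_i^{-\rho},\qquad h_j=1+\kappa(Dz)_j.\tag{9}$$
If $z$ is a symmetric Nash equilibrium, this quantity is maximal at every $i$ in its support. So $T\hat S$ solves (2) for exactly one $T$, namely $T=(\max R(\hat S))^p$, which is continuous in $z$. Lemma 3 completes the proof. ∎

**Proof of Corollary 5.** Take $D=I$ and $\tau$ small. The symmetric Nash equilibria are the uniform distributions on the $2^d-1$ nonempty sets of strategies. The hashrates are $X_{j\gamma}=(T(1+\kappa z_j))^{1-\rho}$. Since $\sum_jz_j=1$, they determine $T$ and $z$. ∎

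### B.2 Proof of Theorem 6

**Lemma 11.** *Multiply each cost of $\Gamma=\Gamma(D,\tau,\kappa)$ by a factor in $[1-\varepsilon,1+\varepsilon]$, and let $b$ be an $\varepsilon$-equilibrium of the resulting economy. Let $S$ be its vector of row sums and $T$ their total. If $\varepsilon\le m^{-C_0}$ for a large enough $C_0(\rho)$, then $\Delta(S/T)\le m^{O(1)}\sqrt\varepsilon$, where $\Delta$ is computed in $\Gamma$.*

*Proof.* We index miners by $i$ and chains by $k$, and first work with the perturbed costs. The gain available to miner $i$ is
$$\big[K_i(Q_i-1)^+-S_i(Q_i-1)\big]+S_iQ_i(1-G_i^p)\le\varepsilon.$$
Both terms are nonnegative, so each is at most $\varepsilon$. Gross utility is at most $m^p$, so the second term gives $S_iQ_i\le m^p+1$. If $Q_i>1$, it follows that $K_i-S_i\ge1$. The first term now gives
$$Q_i\le1+\varepsilon,\qquad S_i(1-Q_i)\le\varepsilon,\qquad S_i\le m^p+2.\tag{10}$$

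Gross utility is at least revenue, and the $m$ miners share revenue $m$. So some miner has $S_iQ_i\ge1$. For her, $S_i\ge1/2$ and $Q_i\ge1-2\varepsilon$. All costs are $\Theta(1)$, so every $Q_i$ is $\Theta(1)$. Also $T\ge1/2$.

Write $\delta$ for any quantity of absolute value at most $m^{O(1)}\sqrt\varepsilon$. From (5) and $1-G_i\le1-G_i^p$, we get $S_i(\beta_{ik}-\pi_{ik})=\delta$. From (10), we get $S_i(\pi_{ik}-q_{ik}^\sigma)=S_i\pi_{ik}(1-Q_i^\sigma)=\delta$. Since $q_{ik}\le Q_i\le2$,
$$1=\sum_iq_{ik}b_{ik}=\sum_iS_iq_{ik}^{1+\sigma}+\delta=X_k^{-(1+\sigma)}H_k(S)+\delta.$$
Hence $H_k^{-\rho}=X_k^{-\sigma}(1+\delta)$ and $R_i(S)=Q_i^\sigma(1+\delta)$.

Returning to the costs of $\Gamma$ changes $R_i(S)$ by a factor $1\pm O(\varepsilon)$. By (10), then, $\max R\le1+\delta$ and $\sum_iS_i(1-R_i)=\delta$. The claim follows from
$$\Delta(S/T)=T^{\rho-1}\sum_iS_i\big(\max R(S)-R_i(S)\big).\qquad∎$$

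**Hardness.** By [8], there is a constant $c$ for which it is PPAD-hard to find an $\ell^{-c}$-approximate Nash equilibrium of an $\ell\times\ell$ bimatrix game with payoffs in $[0,1]$. Rescale the payoff matrices $U,V$ into $[1/2,1]$ and use the standard symmetrization
$$D=\begin{pmatrix}0&U\\V^\top&0\end{pmatrix}.$$
Suppose that $z=(sx,(1-s)y)$, with $x,y$ probability vectors, has $\operatorname{gap}(z)\le1/8$. Since $\max_j(Dz)_j\ge1/4$ and $z^\top Dz\le2s(1-s)$, we have $s(1-s)\ge1/16$. Also, $\operatorname{gap}(z)$ is at least $s(1-s)$ times either player's regret at $(x,y)$. So both regrets are at most $16\operatorname{gap}(z)$.

Fix a rational $\tau$ small enough for the given $\eta$. Take $d=2\ell$, $\kappa=\tau^2/d^2$, $m=2d$, $K_i=m^{\lceil p\rceil}+2$ and $\varepsilon=m^{-C}$. Bisection in (3) gives rational costs within a factor $1\pm\varepsilon$ of those of $\Gamma(D,\tau,\kappa)$ in polynomial time. By Lemmas 10 and 11, every $\varepsilon$-equilibrium $b$ of this rational economy satisfies
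$$\operatorname{gap}(z(b))\le\tau^{-3}m^{O(1)}\sqrt\varepsilon.$$
For large $C$, this is at most $\ell^{-c}/32$, which solves the original game. This proves (ii).

**Existence and membership.** Assume $\varepsilon\le1$. Let the integer $\Lambda\ge2$ bound $n$, $m$, all $v_k,c_{ik},K_i$ and their reciprocals. Put $\ell=\tfrac14\Lambda^{-3}(2\Lambda^4)^{-\lceil\sigma\rceil}$. For $X\in[\ell,\Lambda^3]^m$, define
$$b_{ik}(X)=K_i\,\pi_{ik}\cdot\min\{1,\;2\Lambda(Q_i-1)^+/\varepsilon\}.$$
Against $X$, this choice is within $\varepsilon/2$ of optimal for each miner. Let $\hat X$ be the hashrate vector of $b(X)$. Since $\hat X_k\le\Lambda^3$, the map $\Psi(X)=(\max\{\ell,\hat X_k\})_k$ sends the box to itself.

Suppose that $X_k\le2\ell$. Then $q_{ik}\ge2$ and $\pi_{ik}\ge\Lambda^{-1}(2\Lambda^4)^{-\sigma}$ for all $i$, so $\hat X_k\ge4\ell$. Therefore, if $\|\Psi(X)-X\|_\infty\le\delta\le\ell$, then every $X_k>2\ell$, and so $\Psi(X)=\hat X$.

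On the box, utilities are $\Lambda^{O(1)}$-Lipschitz in $X$, uniformly over feasible spendings. For a suitable $\delta=\varepsilon\Lambda^{-O(1)}$, the allocation $b(X)$ is thus a $3\varepsilon/4$-equilibrium. Rounding it down to polynomially many bits gives an $\varepsilon$-equilibrium.

The map $\Psi$ is $(\Lambda/\varepsilon)^{O(1)}$-Lipschitz and can be evaluated in time polynomial in the input size and the number of output bits. Finding a $\delta$-almost fixed point of such a self-map of a box is in PPAD [18, 24]. Finally, take exact fixed points and let $\varepsilon\to0$. The hashrates stay at least $\ell$, so any limit point of the allocations is an equilibrium. This proves (i). ∎

## C Omitted Proofs from Section 4

In a free-entry economy,
$$\frac{K_i}{\sum_lr_{il}^\rho}\ge\frac{K_i}{m}\ge K_i^{1-\rho}\ge S_i^{1-\rho}.$$
So (PR) is the iteration of the map
$$\Phi(b)_{ik}=S_i^{1-\rho}r_{ik}^\rho.\tag{11}$$

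### C.1 Proof of Proposition 7

Suppose that $b_{ik}=Y_ia_{ik}H_k(Y^-)^{-\rho}$ for positive vectors $Y,Y^-$. Then $S_i=Y_iR_i(Y^-)$ and $r_{ik}=Y_ia_{ik}^p/H_k(Y)$. By (11), PR therefore has the solutions
$$b_{ik}(t)=Y_i(t)\,a_{ik}\,H_k(Y(t-1))^{-\rho},\qquad Y_i(t+1)=Y_i(t)\,R_i(Y(t-1))^{1-\rho}.$$

Start with $Y_{i\pm}(-1)=Y_{i\pm}(0)=\bar z_i(0)/2$. By (9), the row sums of $b(0)$ are at most $m$, so $b(0)$ is feasible. Also $Y_{i+}(t)=Y_{i-}(t)$ for all $t$. Let $y(t)$ be the vector of pair shares of $Y(t)$.

In the rest of this proof, constants may depend on everything except $\kappa$. By (9), up to a factor independent of $i$ and $\alpha$,
$$R_{i\alpha}(Y(t))^{1-\rho}=1+\nu\,(Dy(t))_i+O(\nu^2).$$
It follows that $y(t)-y(t-1)=O(\nu)$ and $z(b(t))=y(t)+O(\nu)$. Consequently,
$$y_i(t+1)=y_i(t)+\nu\,y_i(t)\big((Dy(t))_i-y(t)^\top Dy(t)\big)+O(\nu^2).$$
The points $\bar z(\nu t)$ satisfy the same recursion, and the replicator field is Lipschitz on the simplex. So the error $\epsilon_t=\|y(t)-\bar z(\nu t)\|$ satisfies $\epsilon_0=0$ and $\epsilon_{t+1}\le(1+O(\nu))\epsilon_t+O(\nu^2)$. Hence $\epsilon_t=O(\nu)$ for $t\le L/\nu$. ∎

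### C.2 Proof of Theorem 8

Take $\tau$ small enough for the given $\eta$, $\kappa=\tau^2/9$, and
$$D=\begin{pmatrix}2/3&1&0\\0&2/3&1\\1&0&2/3\end{pmatrix}.$$
Let $\omega$ be a primitive cube root of unity. The eigenvalues of $D$ are $5/3$ and $2/3+\omega^{\pm1}$. We regard $\beta=(\beta_{ik})$ and $r=(r_{ik})$ as matrices, and write $a^{(p)}$ for the matrix $(a_{ik}^p)$.

**Step 1: the equilibrium.** We have $(Dz)_i=\frac23z_i+z_{i+1}$, with indices modulo 3. If $z$ has support $\{i\}$, then strategy $i-1$ does strictly better than $i$. If the support is $\{i,i+1\}$, then $(Dz)_i>(Dz)_{i+1}$. So a symmetric Nash equilibrium has full support. It is uniform because $D$ is invertible with constant row sums.

By Theorem 4, the economy has a unique equilibrium $b^*>0$, in which all miners spend equally. At $b^*$,
$$\beta=\frac{a}{2(3-\tau)},\qquad r=\frac{a^{(p)}}{6h},\qquad h=1+\frac{5\kappa}{9}.$$
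Let $\zeta_{j\gamma}=\omega^j$. By (4) and (6), $a\zeta=-2\tau\zeta$ and $(a^{(p)})^\top\zeta=2\kappa(2/3+\omega)\zeta$. So $r^\top\beta$ has the eigenvalue
$$\mu=-\frac{\tau\kappa\,(2/3+\omega)}{3h(3-\tau)},\qquad\operatorname{Re}\mu<0.$$

**Step 2: nearby costs.** Split $\mathbb R^6$ into the vectors that are even and odd in the sign index. On these two subspaces, $a$ acts as $2A$ and $2E$, and $a^{(p)}$ acts as $2B$ and $2F$.

The matrices $E,F$ are invertible by (7). The eigenvalues of $A$ are $3-\tau$ and $-\tau$, and those of $B$ are $3+5\kappa/3$ and $\kappa(2/3+\omega^{\pm1})$. Hence the Jacobian
$$R'(S)=-\rho\,a\operatorname{diag}(H^{-\rho-1})\,(a^{(p)})^\top$$
is invertible.

For any costs, a solution of (2) satisfies $S_i\le m^p$ and $\sum_iS_i\ge m$, because $S_i$ equals gross utility. By compactness and Step 1, all solutions for nearby costs are close to the row sums $S^*$ of $b^*$. They are therefore positive and solve $R(S)=\mathbf 1$. The implicit function theorem gives exactly one such solution, depending continuously on the costs.

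So, on an open set of cost matrices, the equilibrium $b^*$ is unique and positive, and $r^\top\beta$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu<0$. This proves (i). Fix such costs and a value $\theta\in(0,1]$, and put $\Phi_\theta=(1-\theta)\,\mathrm{id}+\theta\Phi$.

**Step 3: linear instability.** In logarithmic coordinates, the derivative of $\Phi$ at any positive $b$ is
$$(J\delta)_{ik}=\rho\,\delta_{ik}+(1-\rho)\sum_l\beta_{il}\delta_{il}-\rho\sum_jr_{jk}\delta_{jk}.$$
Let $\mathcal V$ be the space of matrices of the form $\delta_{ik}=\xi_i+\zeta_k$. Modulo $\mathcal V$, the map $J$ is multiplication by $\rho$. On $\mathcal V$, it is induced by
$$(\xi,\zeta)\longmapsto\big(\xi+(1-\rho)\beta\zeta,\;-\rho\,r^\top\xi\big).\tag{12}$$

At $b^*$, consider the equation
$$(\lambda-\tfrac12)^2=\tfrac14-\rho(1-\rho)\mu.$$
Its right side has real part greater than $1/4$, so it has a root with $\operatorname{Re}\lambda>1$.

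Let $\zeta$ be an eigenvector of $r^\top\beta$ for $\mu$. It is not constant, because $r^\top\beta\mathbf 1=\mathbf 1$. With $\xi=(1-\rho)\beta\zeta/(\lambda-1)$, the map (12) multiplies $(\xi,\zeta)$ by $\lambda$, and the matrix $(\xi_i+\zeta_k)$ is nonzero. So $\lambda$ is an eigenvalue of $J$. At a fixed point, $J$ is similar to $\Phi'$. Hence $\Phi_\theta'(b^*)$ has the eigenvalue $1-\theta+\theta\lambda$, of modulus greater than 1.

**Step 4: almost no orbit converges to $b^*$.** We adapt the usual stable-set argument (see [22]) to a map that need not be invertible.

The map $\Phi_\theta$ is real analytic on $(0,\infty)^{6\times6}$, and its Jacobian determinant is not identically zero:

- For $\theta=1$, take a positive $b$ close to the identity matrix. Then $\beta$ and $r$ are invertible, so (12) and $J$ are invertible.
- For $\theta<1$, homogeneity gives $\Phi'(sb)=s^{-\rho}\Phi'(b)\to0$ as $s\to\infty$.

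So $\Phi_\theta$ is a local diffeomorphism outside a closed null set. Preimages of null sets are therefore null.

By Step 3, there are numbers $1<s_2<s_1$, an invariant splitting $\mathbb R^{36}=V_1\oplus V_2$ with $V_1\ne0$, and norms on the two parts with the following property. The derivative $\Phi_\theta'(b^*)$ stretches vectors of $V_1$ by at least $s_1$, and vectors of $V_2$ by at most $s_2$. Use the maximum of the two norms. On a small closed ball around $b^*$, the nonlinear part of $\Phi_\theta$ is $\epsilon$-Lipschitz, with $s_2+\epsilon<s_1-\epsilon$.

Let $Z$ be the compact set of points whose forward orbits stay in this ball. Suppose that two distinct points of $Z$ differ by $(\delta_1,\delta_2)$ with $\|\delta_1\|\ge\|\delta_2\|$. Their images satisfy the same inequality, with $\|\delta_1\|$ multiplied by at least $s_1-\epsilon>1$. This cannot continue forever in a bounded set.

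So $Z$ meets each translate of $V_1$ at most once, and it is null by Fubini's theorem. Every orbit that converges to $b^*$ starts in the null set $\bigcup_{t\ge0}\Phi_\theta^{-t}(Z)$.

**Step 5: if $X(t)$ converges, then $b(t)\to b^*$.** Let $c_{\max}$ be the largest cost. Since $S_i\ge b_{ik}=c_{ik}r_{ik}X_k$, equation (11) gives
$$X_k(\Phi(b))\ge c_{\max}^{-\rho}X_k^{1-\rho}\ge\min\{X_k,1/c_{\max}\}.$$
Hashrates are linear in $b$, so the same lower bound holds for $\Phi_\theta$. The limit $\bar X$ is therefore positive. Let $\bar Q_i$ and $\bar\pi_{ik}$ be computed from $\bar X$.

Fix $i$ and put $w_k(t)=\beta_{ik}(t)/\bar\pi_{ik}$. Then
$$b_{ik}(t+1)=S_i(t)\,\bar\pi_{ik}\,g(w_k(t))\,(1+o(1)),\qquad g(w)=(1-\theta)w+\theta\bar Q_i^\rho w^\rho.$$
On the relevant range $0<w\le1/\min_k\bar\pi_{ik}$, the elasticity $wg'(w)/g(w)$ lies in $[\rho,s]$ for some $s<1$. So the spread $\chi(t)=\ln(\max_kw_k/\min_kw_k)$ satisfies $\chi(t+1)\le s\chi(t)+o(1)$, and it tends to 0.

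Hence $\beta_i(t)\to\bar\pi_i$ and $S_i(t+1)/S_i(t)\to1-\theta+\theta\bar Q_i^\rho$. Since $S_i(t)$ is positive and bounded, $\bar Q_i\le1$. If $\bar Q_i<1$, then $S_i(t)\to0$. Every limit point of $b(t)$ is therefore an equilibrium, so $b(t)\to b^*$.

Steps 4 and 5 together prove (ii). ∎

### C.3 Proof of Theorem 9

**Part (i).** We use the result proved in [13, Appendix B]. Consider a Fisher market with prices $P_k=\sum_ib_{ik}$ and utilities $(\sum_kw_{ik}(b_{ik}/P_k)^\rho)^{1/\rho}-S_i$, where $w_{ik}>0$ and $0<\rho\le1$. The rule (PR), with $w_{ik}(b_{ik}/P_k)^\rho$ in place of $r_{ik}^\rho$, converges to the set of equilibria from every positive start.

Put $\tilde b_{ik}=b_{ik}/\phi_i$, $\tilde K_i=K_i/\phi_i$ and $w_{ik}=(v_k/\phi_i)^\rho$. Then $r_{ik}=v_k\tilde b_{ik}/\sum_j\tilde b_{jk}$. So $u_i/\phi_i$ is the Fisher utility of $\tilde b_i$, and (PR) becomes the Fisher rule for $\tilde b$.

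**Part (ii).** Since $\partial W/\partial b_{ik}=q_{ik}-1$, the optimality conditions for $W$ are the equilibrium conditions. Let $b^*$ be a maximizer and put $\lambda_i^*=\max\{1,\max_kq_{ik}^*\}$. Then $r_{ik}^*=\lambda_i^*b_{ik}^*$, and $S_i^*=K_i$ whenever $\lambda_i^*>1$.

Write $\mathrm{KL}(x\|y)=\sum_k(x_k\ln(x_k/y_k)-x_k+y_k)$, and define
$$\begin{aligned}\mathcal L(b)&=\sum_{i,k}r_{ik}^*\ln\frac{b_{ik}^*}{b_{ik}}+\sum_i(S_i-S_i^*)\\&=\sum_i\lambda_i^*\,\mathrm{KL}(b_i^*\|b_i)+\sum_i(\lambda_i^*-1)(S_i^*-S_i)\;\ge\;\sum_i\mathrm{KL}(b_i^*\|b_i).\end{aligned}$$

The PR update is $b_{ik}'=r_{ik}/\lambda_i$, where $\lambda_i=\max\{1,\sum_kr_{ik}/K_i\}$. On the support of $b^*$ we have $q_{ik}=\lambda_i^*X_k^*/X_k$. Hence
$$\mathcal L(b)-\mathcal L(b')=\sum_kv_k\ln\frac{X_k^*}{X_k}+\sum_i\lambda_i^*S_i^*\ln\frac{\lambda_i^*}{\lambda_i}+\sum_i(S_i-S_i').$$
Use $\ln x\ge1-1/x$ and $\sum_i\lambda_i^*S_i^*=\sum_kv_k=\sum_i\lambda_iS_i'$. The middle sum is then at least $\sum_i\lambda_i(S_i'-S_i^*)$. This is at least $\sum_i(S_i'-S_i^*)$, because $\lambda_i>1$ implies $S_i'=K_i$. Therefore
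$$\mathcal L(b)-\mathcal L(b')\ge W(b^*)-W(b)\ge0.$$

Summing over time shows that $W(b(t))\to\max W$, so every limit point is a maximizer. Choose $b^*$ to be a limit point. Then $\mathcal L(b(t))$ is nonincreasing and tends to 0 along a subsequence. It follows that $b(t)\to b^*$.

**Part (iii).** By assumption, there is $q_0>1$ with $q_{ik}\ge q_0$ at every allocation with $X>0$. Hence
$$S_i(t+1)=\min\Big\{K_i,\;S_i(t)\sum_k(q_{ik}\beta_{ik})^\rho\Big\}\ge\min\{K_i,\;q_0^\rho S_i(t)\}.$$
After finitely many steps all capacities bind, and (PR) becomes the map
$$\mathcal C(b)_{ik}=K_i\,r_{ik}^\rho\Big/\sum_lr_{il}^\rho$$
on the positive matrices with row sums $K_i$. This space is complete in the metric $\|\ln b-\ln\hat b\|_\infty$. The fixed points of $\mathcal C$ are the allocations with $b_i=K_i\pi_i$. They are exactly the equilibria, since every $Q_i>1$.

Take two orbits $b(t),\hat b(t)$ of $\mathcal C$, and put $\delta(t)=\ln b(t)-\ln\hat b(t)$. By induction,
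$$\delta_{ik}(t)=\rho^t\delta_{ik}(0)+\xi_i(t)+\zeta_k(t),\qquad\zeta_k(t+1)=\rho\Big(\zeta_k(t)-\ln\frac{X_k(t)}{\hat X_k(t)}\Big),$$
for suitable $\xi(t)$, with $\xi(0)=\zeta(0)=0$. Let $\epsilon_t=\rho^t\|\delta(0)\|_\infty$.

The two orbits have equal row sums, so each row of $\delta(t)$ has a nonnegative entry and a nonpositive entry. Thus $\|\xi(t)\|_\infty\le\|\zeta(t)\|_\infty+\epsilon_t$. Also, $\ln(X_k/\hat X_k)$ lies between the smallest and largest entries of column $k$ of $\delta(t)$. Thus
$$\|\zeta(t+1)\|_\infty\le\rho\big(\|\xi(t)\|_\infty+\epsilon_t\big)\le\rho\big(\|\zeta(t)\|_\infty+2\epsilon_t\big).$$
It follows that $\|\zeta(t)\|_\infty\le2t\epsilon_t$ and
$$\|\delta(t)\|_\infty\le(4t+2)\rho^t\|\delta(0)\|_\infty.$$
Some iterate of $\mathcal C$ is therefore a contraction, so $\mathcal C$ has a unique fixed point $b^*$. Taking $\hat b(t)=b^*$ gives the stated rate. ∎
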